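# Lookahead Tracking at Short Horizons: A Finite but Superpolynomial Limit on the Relative Degree of Multi-Input Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Newton-Raphson tracking controller of Wardi, Seatzu, Egerstedt and Buckley, with exact constant-input lookahead and a speedup factor of at least one. On uncoupled chains of integrators, speeding up this controller is known to work for up to four integrators per input. We ask what the limit is for coupled plants. Let $\nu^*(k)$ be the largest total relative degree of an invertible linear time-invariant plant, with $k$ inputs and $k$ outputs, that the controller can stabilize at arbitrarily short horizons. We prove that $k^{c\log k}\le\nu^*(k)\le 2^{O(k^2)}$ for an absolute constant $c>0$. The lower bound is attained by stable, minimum-phase plants, and an explicit two-input plant already exceeds four per input. The two bounds do not match. However, we show that an upper bound of the form $2^{k^{o(1)}}$ would imply that the permanent has no polynomial-size algebraic branching programs over the reals.

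## I. Introduction

A controller that acts on a prediction of the plant's output is limited by the accuracy of that prediction, and this favors short prediction horizons. On the other hand, a short horizon may destabilize the loop. Ref. [1] met this tradeoff in the controller

$$\dot u(t)=\alpha\Big(\frac{\partial g}{\partial u}\Big)^{-1}\big(r(t+T)-g(x(t),u(t))\big),\tag{1}$$

where $r$ is the reference and $g(x,u)$ is the output reached from the state $x$ by holding the input at $u$ for $T$ seconds. The remedy proposed there is to choose a small $T$ and then restore stability by increasing the speedup factor $\alpha$. Ref. [1] leaves open the question of the plants for which this can be done.

To see the difficulty, consider the chain of integrators $y^{(m)}=u$, and define

$$e_m(z):=\sum_{i=0}^m \frac{z^i}{i!}.$$

Here $g=e_m(T\,d/dt)\,y$. As $\alpha\to\infty$, the bounded closed-loop poles therefore tend to the roots of $e_m(sT)$, and this polynomial is Hurwitz only for $m\le4$. For $k$ uncoupled chains, speedup thus handles a total relative degree of up to $4k$.

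The objective of this paper is to find how far this limit moves when the channels are coupled. Eq. (1) requires only that $\partial g/\partial u$ be nonsingular. Hence it applies to plants that have no vector relative degree, whose fast closed-loop modes need not separate into single chains. With $\nu^*(k)$ as in the abstract (see Section II.A), we prove the following.

1. For every $k$, $\nu^*(k)\le 2^{17}k^2\,2^{8k^2}$ (Proposition 1). For each linear plant above this bound there is a positive horizon below which no $\alpha\ge1$ gives stability.
2. There are stable, minimum-phase plants of total relative degree at least $k^{c\log k}$ that are stabilized at every small enough horizon by every large enough speedup (Proposition 2).
3. If the permanent has real algebraic branching programs of polynomial size, then $\nu^*(k)\ge2^{k^{c'}}$ for some $c'>0$ and all large $k$ (Proposition 3).

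The closest earlier results are these. Ref. [2] gives a sufficient condition for stability of a linear plant at a fixed horizon and large $\alpha$. Ref. [3] notes that the controller works for chains of up to four integrators and fails for five, and [4] derives the truncated exponential for several uncoupled chains. A similar threshold arises in Taylor-series predictive control [5]. To our knowledge, neither an example exceeding $4k$ nor a finite bound for coupled plants was known.

Several of our tools come from other fields. Lemma 1 uses the classical elimination by first-order differential operators, as in [6]. Lemma 6 uses Valiant's conversion of a graph into a determinant [7]. Lemma 8 adapts the three-copy recursion that Carstensen [8] and Mulmuley and Shah [9] devised for parametric shortest paths; see also [10]. We need the optimal paths to have consecutive degrees and to lie on a prescribed parabola, so we give a full proof. The link between parabolic Newton polygons and the permanent is from [11], [12]. A disproof of the conjecture posed in [11] was recently announced [13], and we use neither that conjecture nor its disproof.

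Section II proves the upper bound and presents a two-input example. Section III constructs the plants of high relative degree, and Section IV concludes the paper.

## II. Regulation at Short Horizons

### A. The closed-loop system

Consider the plant

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^k,$$

with transfer matrix $G(s)=C(sI-A)^{-1}B$. We assume throughout that $\det G\not\equiv0$. The *total relative degree* $\nu$ is the order of the zero of $\det G$ at infinity. Equivalently, the polynomial

$$Z(s):=\det(sI-A)\det G(s),$$

whose roots are the plant's zeros, has degree $n-\nu$. If the plant has a vector relative degree, then $\nu$ is the sum of its components.

Define

$$S(T):=\int_0^TCe^{A\tau}B\,d\tau,\qquad G_T(s):=S(T)+Ce^{AT}(sI-A)^{-1}B.$$

Then $g(x,u)=Ce^{AT}x+S(T)u$, and by Eq. (1) the closed-loop matrix is

$$\Phi=\begin{pmatrix}A&B\\-\alpha S^{-1}Ce^{AT}&-\alpha I\end{pmatrix}.$$

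We call $(T,\alpha)$ *stabilizing* if $T>0$, $\alpha\ge1$, $S(T)$ is nonsingular and $\Phi$ is Hurwitz. We define $\nu^*(k)$ as the supremum of $\nu$ over all $k$-input plants that have stabilizing pairs with arbitrarily small $T$. The state dimension is unrestricted, and $\alpha$ may depend on $T$ in any way.

Put $M:=G_T+sS/\alpha$ and

$$\chi:=\det\begin{pmatrix}sI-A&-B\\Ce^{AT}&(1+s/\alpha)S\end{pmatrix}=\det(sI-A)\det M.\tag{2}$$

Then $\det(sI-\Phi)=\alpha^k\chi/\det S$. Moreover, $\chi$ is a polynomial in $s$ and $1/\alpha$ whose coefficients are analytic in $T$, and $\chi=Z$ at $T=0$. Direct differentiation gives

$$\partial_TG_T=s\,(G_T-S).\tag{3}$$

### B. The plant as a general LTI system

We first show that $\chi$ satisfies a differential equation in $T$ whose order is bounded independently of $n$. Let $\mathbb K$ be the field of real convergent Puiseux series in $T$, and let $\theta:=T\partial_T$, taken at fixed $s$.

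**Lemma 1.** *Let $\alpha$ be a nonzero element of $\mathbb K$. There are $L\le4^{k^2}$ operators*

$$\mathcal D_l=\theta-j_lsT-\lambda_l(T),\qquad j_l\in\{0,\dots,k\},$$

*where each $\lambda_l\in\mathbb K$ has a finite limit at $T=0$, such that $\mathcal D_L\cdots\mathcal D_1\chi=0$.*

*Proof.* Put $F:=M/s$. By Eq. (3), $\theta F=sTF+U$, where the entries of $U$ lie in $\mathbb K[s]$ and have degree at most one. Hence, for a minor $\Delta$ of $F$ of order $j$, the function $\theta\Delta-jsT\Delta$ is a combination of minors of order $j-1$ with coefficients of that same kind. The minor of order zero is $1$.

Consider an expression $\sum_\Delta c_\Delta(s)\Delta$ in minors of order at most $j$, where each $c_\Delta\in\mathbb K[s]$ has degree at most $d$. Its part of order $j$ has at most $\binom kj^2(d+1)$ nonzero coefficients in $\mathbb K$. Choose one of them, $c$, and apply $\theta-jsT-\theta c/c$. The quotient $\theta c/c$ tends to the leading exponent of $c$ as $T\to0$.

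On the part of order $j$, this operator replaces each coefficient $c'$ by $\theta c'-(\theta c/c)c'$. It thus removes $c$ and creates no new nonzero coefficient there. In the parts of lower order it raises the degree bound by at most one. So at most $\binom kj^2(d+1)$ such operators remove all minors of order $j$.

Start with $\det F$ and carry this out for $j=k,\dots,0$. At each stage we may take $d$ to be the number of operators used so far. Therefore

$$L+1\le\prod_{j=0}^k\Big(1+\binom kj^2\Big)\le4\cdot4^{k(k-1)}\le4^{k^2}.$$

Finally, $\chi=s^k\det(sI-A)\det F$, and the factor $s^k\det(sI-A)$ does not depend on $T$. ∎

The next lemma shows that a stable polynomial of high degree cannot satisfy a short equation of this type.

**Lemma 2.** *Let $q$ be a real polynomial of degree $N$ with $q(0)\ne0$ and no roots in the open right half-plane. Suppose that $q$ is annihilated by a product of $L$ operators $z\frac d{dz}-j_lz-n_l$, where $j_l\in\{0,\dots,k\}$ and $n_l\in\mathbb R$. Then $N\le322^2k^2L^4$.*

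*Proof.* Assume that $N\ge1$, and put $H:=23L\sqrt N$. If $H>4N$ then $N<34L^2$, so assume that $H\le4N$.

Write $z=e^\tau$, let $z_1,\dots,z_N$ be the roots of $q$, and define

$$\psi:=\frac zq\frac{dq}{dz}=\sum_{i=1}^N\frac z{z-z_i},\qquad a_l:=\psi-j_lz-n_l.$$

On the strip $|\operatorname{Im}\tau|\le\pi/3$ we have $|z-z_i|\ge|z|/2$, hence $|\psi|\le2N$.

We claim that at every point of the ray $\arg z=\pi/6$, some $l$ satisfies $|a_l|<H$. Suppose instead that $A_l:=|a_l(\tau_0)|\ge H$ for all $l$, where $\operatorname{Im}\tau_0=\pi/6$. Put $z_0:=e^{\tau_0}$. Taking imaginary parts gives $j_l|z_0|\le2A_l+4N$.

Let $\delta:=H/(128N)\le1/32$. Apply the Schwarz lemma to $\psi-\psi(\tau_0)$ on the disc of radius $1/2$ about $\tau_0$. For $|\tau-\tau_0|\le\delta$ this yields

$$|a_l(\tau)-a_l(\tau_0)|\le\delta\big(8N+2j_l|z_0|\big)\le\delta(16N+4A_l)\le A_l/4.\tag{4}$$

Note also that $L^2/\delta\le H/4$.

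Number the operators in the order in which they act. The first $l$ of them send $q$ to $qv_l$, where $v_0=1$ and $v_l=v_{l-1}'+a_lv_{l-1}$; primes denote derivatives in $\tau$. Let $\Omega_l$ be the closed disc of radius $\delta(1-l/L)$ about $\tau_0$. We show by induction that $v_l\ne0$ and $|v_l'/v_l|\le lL/\delta$ on $\Omega_l$.

Assume this for $l-1$, and put $b:=a_l+v_{l-1}'/v_{l-1}$. By Eq. (4), $|b-a_l(\tau_0)|\le A_l/2$ on $\Omega_{l-1}$. Hence $|b|\ge A_l/2$ there, and Cauchy's estimate gives $|b'/b|\le L/\delta$ on $\Omega_l$. Since $v_l=bv_{l-1}$, the induction is complete. But $v_L\equiv0$ by hypothesis, and this contradiction proves the claim.

On the part of the ray where $|z|\ge6H$, an index $l$ supplied by the claim satisfies

$$\Big|\frac{\operatorname{Im}\psi}{\operatorname{Im}z}-j_l\Big|<\frac13.$$

The quotient is continuous, stays within $1/3$ of the integers, and tends to zero at infinity. Therefore $j_l=0$ on this part of the ray. On the remaining part, $|j_lz|\le6kH$.

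It follows that along the whole ray $\operatorname{Re}\psi$ is within $7kH$ of one of $n_1,\dots,n_L$. Since $\operatorname{Re}\psi$ passes continuously from $0$ to $N$, we obtain $N\le14kLH=322kL^2\sqrt N$. ∎

**Proposition 1.** *For every $k\ge1$, $\nu^*(k)\le2^{17}k^2\,2^{8k^2}$.*

*Proof.* Consider a plant that has stabilizing pairs with arbitrarily small $T$. By Eq. (2) and the Routh-Hurwitz criterion, the corresponding points $(T,1/\alpha)$ form a semianalytic subset of $\mathbb R^2$. Its closure meets the line $T=0$, because $0<1/\alpha\le1$.

The curve selection lemma [14] states that each point in the closure of a semianalytic set is the initial point of a real-analytic arc whose other points lie in the set. Using $T$ to parametrize such an arc, we get $\alpha\in\mathbb K$ such that $(T,\alpha(T))$ is stabilizing for all small $T>0$. Then

$$\chi=\sum_{i=0}^{n+k}\gamma_iT^{o_i}(1+o(1))\,s^i,\qquad\gamma_i\ne0.$$

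Since $\alpha\ge1$, $\chi\to Z$ as $T\to0$. Thus all $o_i\ge0$, and the largest $i$ with $o_i=0$ is $n-\nu$.

For $\beta>0$, give the monomial $s^iT^o$ the weight $o-\beta i$, and let $I_\beta$ be the set of indices minimizing $o_i-\beta i$. As $\beta$ increases, these sets trace the Newton polygon of $\chi$ from $i=n-\nu$ to $i=n+k$. The exponent $o_i$ is strictly increasing along this part of the polygon, and

$$\sum_{\beta>0}(\max I_\beta-\min I_\beta)=\nu+k.\tag{5}$$

The polynomial $q_\beta(z):=\sum_{i\in I_\beta}\gamma_iz^i$ is a limit of scalar multiples of $\chi(zT^{-\beta})$, so it has no roots in the open right half-plane. Up to a monomial, it is a product of factors $z+c$ and $z^2+bz+c$ with $b\ge0$ and $c>0$. Hence consecutive elements of $I_\beta$ differ by at most two.

Take the operators of Lemma 1 and put $n_l:=\lambda_l(0)$. The product of their lowest-weight parts annihilates $\sum_{i\in I_\beta}\gamma_is^iT^{o_i}$. There are three cases.

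- **$\beta<1$.** The lowest-weight parts are $\theta-n_l$. Hence $o_i\in\{n_1,\dots,n_L\}$ for $i\in I_\beta$. The union of these $I_\beta$ has at most $L$ elements, so they contribute at most $2L$ to Eq. (5).
- **$\beta>1$.** The lowest-weight part is $-j_lsT$ if $j_l>0$, and $\theta-n_l$ otherwise. Their product multiplies $s^iT^o$ by $P(o)(sT)^h$, where the integer $h$ and the nonzero polynomial $P$ do not depend on $\beta$, and $\deg P\le L$. Thus $P(o_i)=0$ for $i\in I_\beta$, and the total contribution is again at most $2L$.
- **$\beta=1$.** The lowest-weight parts are $\theta-j_lsT-n_l$. They act on an expression $T^\omega z^{i_0}q(z)$, where $z=sT$, $i_0=\min I_1$ and $q(0)\ne0$. Lemma 2 applies to $q$, with $n_l-\omega-i_0$ in place of $n_l$. The contribution is $\deg q\le322^2k^2L^4$.

Therefore $\nu+k\le4L+322^2k^2L^4\le2^{17}k^2L^4$, where $L\le4^{k^2}$. ∎

### C. The plant as a network of lags

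Our examples are minimal realizations of transfer matrices with entries

$$G_{ij}(s)=K_{ij}(s+1)^{-m_{ij}},$$

where the $K_{ij}$ are real and the $m_{ij}$ are positive integers. We call such a plant an *admissible network of degree $\nu$* if the following two conditions hold.

- $\sum_im_{i\pi(i)}=\nu$ for every permutation $\pi$ with $\prod_iK_{i\pi(i)}\ne0$.
- The polynomial
$$p(z):=\det\big[K_{ij}\,e_{m_{ij}}(z)\big]\tag{6}$$
is Hurwitz and has degree exactly $\nu$.

**Lemma 3.** *An admissible network of degree $\nu$ has total relative degree $\nu$, and all of its poles and zeros are at $-1$. There is $T_0>0$ such that, for each $T\in(0,T_0)$, the pair $(T,\alpha)$ is stabilizing for all sufficiently large $\alpha$.*

*Proof.* We have $\det K=p(0)\ne0$ and $\det G=(s+1)^{-\nu}\det K$. Hence $Z=(s+1)^{n-\nu}\det K$, which gives the first assertion.

The matrix $G_T$ is determined entrywise by $G$. The entry corresponding to $(s+1)^{-m}$ is

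$$\int_0^T\frac{\tau^{m-1}e^{-\tau}}{(m-1)!}\,d\tau+e^{-T}\sum_{i=0}^{m-1}\frac{T^i}{i!}(s+1)^{i-m}.$$

At $s=z/T$ this equals $T^m\big(z^{-m}e_m(z)+O(T)\big)$, uniformly for $z$ bounded away from zero, including $z=\infty$. Consequently

$$T^{-\nu}\det G_T(z/T)\to z^{-\nu}p(z).$$

Taking $z=\infty$ shows that $S(T)$ is nonsingular for small $T$, so $\chi_\infty:=\det(sI-A)\det G_T$ has degree $n$. By the same limit, $\nu$ of its roots have the form $(z_i+o(1))/T$, where the $z_i$ are the roots of $p$. Since $\chi_\infty\to Z$, the other $n-\nu$ roots tend to $-1$. Thus $\chi_\infty$ is Hurwitz for small $T$.

Fix such a $T$ and let $\alpha\to\infty$. By Eq. (2), $\chi\to\chi_\infty$ and $\alpha^{-n}\chi(\alpha\zeta)\to\zeta^n(1+\zeta)^k\det S$. So $n$ roots of $\chi$ approach those of $\chi_\infty$, and the other $k$ are $-\alpha(1+o(1))$. ∎

*Remark:* These loops also track. The transfer matrix from $r$ to $y$ is $e^{sT}GM^{-1}$. It equals $I$ at $s=0$ by Eq. (3). At each fixed frequency it equals $I+O(T)$, uniformly in $\alpha\ge1$. Hence, for stabilizing pairs, constant references are tracked exactly, and a fixed finite sum of sinusoids is tracked with asymptotic error $O(T)$.

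### D. Example

Consider the two-input plant

$$G(s)=\begin{pmatrix}9(s+1)^{-3}&(s+1)^{-4}\\50(s+1)^{-5}&(s+1)^{-6}\end{pmatrix}.$$

Here $\nu=9$ and $p=9e_3e_6-50e_4e_5$, so that

$$\begin{aligned}-720\,p(z)={}&11z^9+99z^8+569z^7+2422z^6+7896z^5\\&+19950z^4+39360z^3+59040z^2+59040z+29520.\end{aligned}$$

Rounded to one decimal place, the first column of the Routh table is

$$11,\ 99,\ 299.9,\ 547.1,\ 679.4,\ 643.3,\ 1278.2,\ 4529.2,\ 73.6,\ 29520.$$

The network is therefore admissible, and $\nu^*(2)\ge9$. Note that its second output has relative degree at least five with respect to each input.

## III. Networks of High Relative Degree

By Lemma 3, it suffices to make the determinant in Eq. (6) a Hurwitz polynomial of large degree. We obtain such determinants from graphs.

An *algebraic branching program*, or simply a *program*, is a finite acyclic directed graph with a source, a sink and labelled edges. Parallel edges are allowed, and edges lying on no source-sink path are discarded. Its *value* is the sum, over all source-sink paths, of the product of the labels. Its *size* is its number of edges. When the labels are monomials in a variable $X$, the *degree* of an edge or a path is its exponent of $X$.

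### A. Identities among truncated exponentials

Define $\varepsilon_j:=e_{j+1}/e_1$ for $j\ge0$, and give it the *weight* $j$. Thus $\varepsilon_0=1$, and $\varepsilon_j=1+O(z^2)$ at the origin. Let $\mathcal W_j$ be the real span of the products of these functions that have total weight $j$. Admissibility will require all paths to have the same weight, and the next lemma lets us adjust weights.

**Lemma 4.** *$\varepsilon_1^4\in\mathcal W_4\cap\mathcal W_6\cap\mathcal W_7\cap\mathcal W_8$.*

*Proof.* Put $w:=z/(1+z)$. Differentiating $\sum_me_m\tau^m=e^{z\tau}/(1-\tau)$ in $\tau$ and dividing by $e_1$ gives

$$\sum_{j\ge0}(j+1)\varepsilon_j\tau^j=\frac{e^{z\tau}(1-w\tau)}{(1-\tau)^2}.$$

The coefficient of $\tau^j$ in the logarithm of the left side lies in $\mathcal W_j$. Hence $\pi_j\in\mathcal W_j$, where

$$\pi_1:=2\varepsilon_1=2+\frac{w^2}{1-w},\qquad\pi_j:=2-w^j\quad(j\ge2).$$

For $i,j\ge2$ we have $\pi_i\pi_j-\pi_{i+j}=2(1-w^i)(1-w^j)$. Also $\pi_1(1-w^2)=2-w^2+w^3$. Therefore $\mathcal W_6$ contains the six polynomials

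$$\begin{gathered}2-w^6,\qquad(1-w^3)^2,\qquad(1-w^2)(1-w^4),\qquad(2-w^2)(1-w^2)^2,\\(2-w^2+w^3)^2,\qquad(2-w^2+w^3)(1-w^3).\end{gathered}$$

Modulo $\mathcal W_6$, the first five give

$$w^6\equiv2,\quad w^3\equiv\tfrac32,\quad w^2\equiv\tfrac43,\quad w^4\equiv\tfrac53,\quad w^5\equiv\tfrac{25}6.$$

The sixth then reduces to the constant $4/3$, so $1\in\mathcal W_6$. Thus $\mathcal W_6$ contains every polynomial in $w$ of degree at most six with no linear term.

Consider the rational functions of $w$ that have no finite pole except at $w=1$, are $O(w^6)$ at infinity, and have zero derivative at $w=0$. For $l=1,\dots,4$, both $\pi_1^l$ and $\pi_1^l\pi_{6-l}\in\mathcal W_6$ are such functions, with a pole of order exactly $l$ at $w=1$. Subtracting a combination of the latter functions reduces each $\pi_1^l$ to a polynomial of the kind just described.

Hence $\varepsilon_1^4,\varepsilon_1^3,\varepsilon_1^2\in\mathcal W_6$. Multiplying them by $1,\varepsilon_1,\varepsilon_1^2$ respectively gives the weights $6,7,8$. The weight $4$ holds by definition. ∎

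**Lemma 5.** *Let $a\ge2$ be an integer, let $0<\kappa\le1/2$, and put $c:=1-\kappa-1/(a+2)>0$. The function*

$$\Xi_{a,\kappa}(z):=\varepsilon_1^4\,\frac{z^a\big(1+\frac z{a+2}\big)(1+cz+cz^2)}{1+z}\tag{7}$$

*equals $z^a(1-\kappa z+O(z^2))$ at the origin. It is the value of a program with labels $\gamma\varepsilon_j$, $\gamma\in\mathbb R$, in which every path has weight $a+6$, and whose size is bounded by an absolute constant.*

*Proof.* The expansion follows from the choice of $c$. The two leading coefficients of the numerator in Eq. (7) are in the ratio $1:(a+3)$, as are those of $e_{a+3}-e_{a+1}$. Hence the numerator is a linear combination of $e_{a+3}-e_{a+1}$, $e_{a+1}-e_a$ and $e_a-e_{a-1}$.

So $\Xi_{a,\kappa}$ is a linear combination of $\varepsilon_1^4\varepsilon_{a+2}$, $\varepsilon_1^4\varepsilon_a$, $\varepsilon_1^4\varepsilon_{a-1}$ and $\varepsilon_1^4\varepsilon_{a-2}$. In these four terms, replace $\varepsilon_1^4$ by its fixed expressions of weights $4,6,7,8$ from Lemma 4. Represent each resulting product by one path. ∎

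### B. From programs to plants

**Lemma 6.** *Consider a program of size $E$ with labels $\gamma X^d$, where $\gamma\in\mathbb R$ and $d\in\mathbb Z$. Suppose that all path degrees lie in $[0,N]$, where $N\ge1$, and that exactly one path has degree $N$. Suppose also that its value $f$ is a nonzero polynomial with $N$ distinct negative roots. Then there is an admissible network with $O(E^2)$ inputs and degree at least $2N$.*

*Proof.* Number the vertices in topological order, and subdivide each edge into as many edges as the difference between the numbers of its endpoints. Label the extra edges by $1$. All source-sink paths now have the same length $\ell$, and the size is at most $E^2$.

Let $d^-(v)$ and $d^+(v)$ be the smallest and largest degrees of a path from the source to $v$. At the sink they are $0$ and $N$, since $f(0)\ne0$ and $\deg f=N$. For an edge from $v$ to $v'$ with label $\gamma X^d$, define the nonnegative even integers

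$$a:=2\big(d+d^-(v)-d^-(v')\big),\qquad b:=2\big(d^+(v')-d^+(v)-d\big).$$

Along a source-sink path of degree $d$, the $a$'s sum to $2d$ and the $b$'s sum to $2N-2d$.

Put $\Xi_0:=\varepsilon_1^6$, and $\Xi_a:=\Xi_{a,a/(4N)}$ for $2\le a\le2N$. For a parameter $\rho>0$, relabel each edge by

$$\gamma\rho^{-a}\,\Xi_a\,\varepsilon_b,$$

and let $\Theta_\rho(z)$ be the new value. By Lemma 5, $\Theta_\rho$ is the value of a program of size $O(E^2)$ with labels $\gamma\varepsilon_j$, in which every path has weight $2N+6\ell$. We remove parallel edges by inserting edges labelled $\varepsilon_0$.

Number the vertices of this program $0,\dots,k$ in topological order. Define $G$, with rows $0,\dots,k-1$ and columns $1,\dots,k$, as follows.

- An edge from $v$ to $v'$ labelled $\gamma\varepsilon_j$ gives $G_{vv'}=\gamma(s+1)^{-j-1}$.
- For $0<v<k$, $G_{vv}=-(s+1)^{-1}$.
- All other entries are zero.

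This is a Hessenberg matrix. The nonzero terms of its determinant correspond to the source-sink paths, with each unvisited vertex $v$ contributing $G_{vv}$. The minus signs of these entries cancel the sign of the permutation. Hence the first admissibility condition holds with $\nu=k+2N+6\ell$, and $p=e_1^k\Theta_\rho$. It remains to locate the roots of $p$ for small $\rho$.

As $\rho\to0$, only the path of degree $N$ survives in $\rho^{2N}p$, and on that path every $b$ is zero. The limit is a nonzero multiple of $e_1^k\prod\Xi_a$, the product being taken along that path. This polynomial has degree $k+\sum(a+6)=\nu$ and a zero of order exactly $2N$ at the origin. By Eq. (7), its other roots are in the open left half-plane. So for small $\rho$, $p$ has degree $\nu$, and $\nu-2N$ of its roots are stable and bounded away from zero.

For the remaining roots, put $F(\zeta):=f(\zeta^2)$. By Lemma 5, a path of degree $d$ contributes to $\Theta_\rho(\rho\zeta)$ its original coefficient times $\zeta^{2d}\big(1-\frac{2d}{4N}\rho\zeta+O(\rho^2)\big)$. Thus, uniformly on compact sets,

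$$\Theta_\rho(\rho\zeta)=F(\zeta)-\frac\rho{4N}\zeta^2F'(\zeta)+O(\rho^2).$$

The polynomial $F$ has $2N$ simple, nonzero, purely imaginary roots. Each such root $\zeta_0$ gives a root of $p$ at

$$z=\rho\zeta_0+\frac{\rho^2\zeta_0^2}{4N}+O(\rho^3).$$

Since $\zeta_0^2<0$, these $2N$ roots are also stable for small $\rho$. ∎

### C. Programs with many negative roots

We now allow labels $\gamma X^dY^c$, where $\gamma,c\in\mathbb R$, $d\in\mathbb Z$, and $Y>0$ is a parameter. Write the value as $\sum_df_d(Y)X^d$. We speak of a *$D$-program* if

$$\lim_{Y\to0}Y^{-d^2}f_d(Y)\tag{8}$$

exists in $[0,\infty)$ for every integer $d$, and is positive for $0\le d<D$. Such a program may have paths of degree outside $[0,D)$, so Lemma 6 does not apply to it directly. The next lemma deals with this.

**Lemma 7.** *Let $h\ge1$, $\Lambda\ge2$ and $1=D_0<D_1<\dots<D_h$ be integers with $D_{i+1}\le\Lambda D_i$. Suppose that for each $i<h$ there is a $D_i$-program of size at most $\Lambda$ whose path degrees have absolute value less than $\Lambda D_i$. Then there is an admissible network with $O(h^2\Lambda^6)$ inputs and degree at least $2D_h$.*

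*Proof.* Put $N:=D_h$ and $\langle d\rangle:=\min(d,N-d)$. To *shift* a program by an integer $m$, replace $X$ by $XY^{2m}$ and append an edge labelled $X^mY^{m^2}$. This moves the limit (8) from index $d$ to index $d+m$.

Connect the following programs in parallel.

- A single edge $X^dY^{d^2}$, for each $d\in\{0,\dots,N\}$ with $\langle d\rangle<2\Lambda$.
- The $D_i$-program shifted by $m$, for each $i<h$ and each multiple $m$ of $D_i$ with $\Lambda D_i\le\langle m\rangle\le3\Lambda^2D_i$.

The total size is $O(h\Lambda^3)$. The shifted programs have path degrees strictly between $0$ and $N$. Hence all path degrees lie in $[0,N]$, and exactly one path has degree $N$.

Suppose that $\langle d\rangle\ge2\Lambda$, and take the largest $i$ with $2\Lambda D_i\le\langle d\rangle$. Then $i<h$ and $\langle d\rangle<2\Lambda^2D_i$, so the shift $m=D_i\lfloor d/D_i\rfloor$ has been included. Consequently, for the value $f$ of the combined program, the limit (8) is positive for every $d\in\{0,\dots,N\}$.

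For such $d$,

$$Y^{d^2}f(-Y^{-2d})=\sum_{j=0}^N(-1)^j\big(Y^{-j^2}f_j(Y)\big)Y^{(j-d)^2}$$

has the sign $(-1)^d$ when $Y$ is small. Fix a sufficiently small $Y$. Then $f$ has $N$ distinct negative roots, and Lemma 6 applies. ∎

**Lemma 8.** *Let $h\ge0$ and $D_h:=48^h\,2^{h(h-1)/2}$. There is a $D_h$-program of size at most $672^h$ whose path degrees have absolute value less than $2D_h$.*

*Proof.* We construct acyclic graphs whose edges carry an integer degree and a real cost, both of which add along paths. The data are $h$, an integer $R\ge1$, and a function $\varphi:\{0,\dots,R-1\}\to\mathbb R$ with $|\varphi(b)-\varphi(0)|\le1$.

The graph $\Gamma(h,R,\varphi)$ has entry vertices numbered $0,\dots,R-1$, with no incoming edges. It has exit vertices numbered $0,\dots,2^hR-1$, with no outgoing edges. Put $D:=\prod_{i=0}^{h-1}(48\cdot2^iR)$. We also construct an integer-valued function $\sigma$ on $\{0,\dots,D-1\}$ that depends only on $h$ and $R$. A path of degree $d$ from entry $b$ to an exit is *regular* if $0\le d<D$ and it ends at exit $b+\sigma(d)$.

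We prove the following by induction on $h$.

(i) A path of degree $d$ from entry $b$ to an exit costs at least $(d+\varphi(b))^2$. If it is not regular, it costs at least $(d+\varphi(b))^2+1$.

(ii) For every entry $b$ and every $0\le d<D$, some regular path of degree $d$ from $b$ costs exactly $(d+\varphi(b))^2$.

(iii) Every entry-exit path has $|d|\le2(D-1)$, and the graph has at most $672^hR^2$ edges.

For $h=0$, join entry $b$ to exit $b$ by an edge of degree $0$ and cost $\varphi(b)^2$, and put $\sigma(0)=0$.

For $h\ge1$, put $Q:=16R$, and let $D'$ and $\sigma'$ belong to $(h-1,2R)$, so that $D=3QD'$. The graph has one branch for each $m\in\{0,R,\dots,47R\}$. For this branch put $\mu:=(m+\varphi(0))/(3Q)$, and define on $\{0,\dots,2R-1\}$

$$\varphi_1(b):=\begin{cases}\mu+\dfrac{\varphi(b)-\varphi(0)-b}Q,&b<R,\\ \mu,&b\ge R,\end{cases}\qquad\varphi_2(b):=\mu,\qquad\varphi_3(b):=\mu+\frac bQ.$$

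All of these values are within $1/8$ of $\mu$. Let $\Gamma_i$ be $\Gamma(h-1,2R,\varphi_i)$ with its degrees multiplied by $Q$ and its costs by $3Q^2$. Write $V(\xi):=\sum_{i<l}(\xi_i-\xi_l)^2$ for $\xi\in\mathbb R^3$. The branch is assembled as follows.

1. Join each new entry $b$ to entry $b$ of $\Gamma_1$ by an edge of degree $m-b$ and cost $0$.
2. Reverse the edges of $\Gamma_2$, keeping their degrees and costs, and identify its exits with those of $\Gamma_1$.
3. Join each entry $b_2<R$ of $\Gamma_2$ to each entry $b_3\in\{b_2,\dots,b_2+R-1\}$ of $\Gamma_3$. This edge has degree $b_3$ and cost $-Q^2V_0$, where $V_0:=V(\varphi_1(b_2),\mu,\varphi_3(b_3))\le1/8$.
4. Identify the exits of $\Gamma_3$ with the new exits.

Consider a path from entry $b$ through this branch. Let $j_1,j_2,j_3$ be the unscaled degrees of its three pieces, and let $\iota$ be the number of pieces that are not regular, the second piece being read in its original direction. The path has degree

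$$d=Q(j_1+j_2+j_3)+m+b_3-b.\tag{9}$$

Put $\xi:=(j_1+\varphi_1(b),\ j_2+\mu,\ j_3+\varphi_3(b_3))$. Then $Q\sum\xi_i=d+\varphi(b)$. Since $3\sum\xi_i^2=(\sum\xi_i)^2+V(\xi)$, the induction hypothesis gives

$$\text{cost}\ \ge\ (d+\varphi(b))^2+Q^2\big(V(\xi)-V_0+3\iota\big).\tag{10}$$

If the $j_i$ are not all equal, then $V(\xi)\ge2(3/4)^2=9/8$. In that case, and also when $\iota\ge1$, the last term of Eq. (10) is at least one.

Otherwise all three pieces are regular and have a common degree $j$. The first two meet at the exit $b+\sigma'(j)=b_2+\sigma'(j)$. Hence $b_2=b$ and $V(\xi)=V_0$. With $i:=b_3-b\in\{0,\dots,R-1\}$, the path has degree $3Qj+m+i$ and ends at exit $b+i+\sigma'(j)$. Every integer in $[0,D)$ has exactly one representation $3Qj+m+i$, so we may define

$$\sigma(3Qj+m+i):=i+\sigma'(j).$$

With this definition the path is regular, which proves (i). Choosing all three pieces according to (ii) gives equality in Eq. (10), which proves (ii).

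By Eq. (9), $|d|\le6Q(D'-1)+49R\le2(D-1)$. The number of edges is at most $48\big(3\cdot672^{h-1}(2R)^2+R+R^2\big)\le672^hR^2$. This proves (iii).

Finally, take $R=1$ and $\varphi=0$, merge the exits into a sink, and label each edge $X^{\text{degree}}Y^{\text{cost}}$. By (i), the limit (8) counts the paths of degree $d$ and cost $d^2$. By (ii), it is positive for $0\le d<D_h$. ∎

### D. Lower bounds

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. For every $k\ge1$ there is a $k$-input plant of total relative degree at least $k^{c\log k}$, with all poles and zeros at $-1$, such that for each sufficiently small $T>0$ the pair $(T,\alpha)$ is stabilizing for all sufficiently large $\alpha$. In particular, $\nu^*(k)\ge k^{c\log k}$.*

*Proof.* The programs of Lemma 8 satisfy the hypotheses of Lemma 7 with $\Lambda=672^h$. Hence, for an absolute constant $C_0>1$ and every $h\ge1$, there is an admissible network with at most $C_0^h$ inputs and degree at least $2^{h^2/2}$.

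For $k\ge C_0$, take $h=\lfloor\log k/\log C_0\rfloor$, and add uncoupled channels $(s+1)^{-1}$ until there are exactly $k$ inputs. This preserves admissibility. For the finitely many smaller $k$, use $(s+1)^{-1}I$ and decrease $c$ if necessary. Lemma 3 completes the proof. ∎

The last result concerns the gap between Propositions 1 and 2. It is a well-known open problem to show that the $m\times m$ permanent is not the value of a program of size polynomial in $m$ whose labels are variables and real constants. This is a form of Valiant's permanent-versus-determinant problem.

**Proposition 3.** *If the permanent has such programs of polynomial size, then $\nu^*(k)\ge2^{k^{c'}}$ for some $c'>0$ and all large $k$. Consequently, a bound $\nu^*(k)\le2^{k^{o(1)}}$ would imply that it has none.*

*Proof.* Consider the polynomials

$$P_i:=\sum_{\beta\in\{0,1\}^i}\ \prod_{l=0}^{i-1}X_l^{\beta_l}\prod_{l,m=0}^{i-1}Y_{lm}^{\beta_l\beta_m}.$$

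Since $X^\beta=1-\beta+\beta X$ for $\beta\in\{0,1\}$, they are Boolean sums of formulas of polynomial size, and so form a family in VNP. By Valiant's completeness theorem [7], every such family over $\mathbb R$ is obtained from permanents of polynomial order by substituting variables and constants. Under our hypothesis, $P_i$ therefore has a program of size polynomial in $i$.

Substitute $X_l=X^{2^l}$ and $Y_{lm}=Y^{2^{l+m}}$. The value becomes $\sum_{0\le d<2^i}X^dY^{d^2}$, so this is a $2^i$-program. Its path degrees are nonnegative and less than $2^i$ times its size.

Lemma 7 now applies with $D_i=2^i$ and $\Lambda$ polynomial in $h$. It gives admissible networks of degree at least $2^h$ whose number of inputs is polynomial in $h$. Add uncoupled channels as in Proposition 2, and apply Lemma 3. ∎

## IV. Conclusions

This paper bounds the reach of the short-horizon, high-speed tuning of [1] on square linear plants. For each number of inputs there is a finite total relative degree beyond which that tuning fails. The limit is not four per input, as uncoupled chains suggest, and it grows faster than every polynomial in the number of inputs.

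The networks of Section III are extremal constructions with widely separated coefficients, and no robustness margin is claimed for them. The exact growth of $\nu^*(k)$ remains open. Smaller $D$-programs would raise the lower bound through Lemma 7, while lowering the upper bound to $2^{k^{o(1)}}$ would also prove a superpolynomial lower bound for branching programs computing the permanent.

## References

[1] Y. Wardi, C. Seatzu, M. Egerstedt, and I. Buckley, "Performance regulation and tracking via lookahead simulation: Preliminary results and validation," arXiv:1708.04117, 2017.

[2] Y. Wardi, C. Seatzu, J. Cortés, M. Egerstedt, S. Shivam, and I. Buckley, "Tracking control by the Newton-Raphson method with output prediction and controller speedup," *Int. J. Robust and Nonlinear Control*, vol. 34, no. 1; arXiv:1910.00693.

[3] K. Niu, Y. Wardi, and C. T. Abdallah, "Stability analysis of the Newton-Raphson controller for a class of differentially flat systems," arXiv:2508.12694, 2025.

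[4] A. Ali Sabry and G. Notomista, "α-stability of differentially flat systems with application to Newton-Raphson tracking control for vehicle dynamics," arXiv:2605.29231, 2026.

[5] W.-H. Chen, D. J. Ballance, and P. J. Gawthrop, "Optimal control of nonlinear systems: A predictive control approach," *Automatica*, vol. 39, no. 4, pp. 633–641, 2003.

[6] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. Amer. Math. Soc.*, vol. 24, 1922.

[7] L. G. Valiant, "Completeness classes in algebra," *Proc. 11th ACM Symposium on Theory of Computing*, pp. 249–261, 1979.

[8] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[9] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *J. Computer and System Sciences*, vol. 63, 2001.

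[10] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," arXiv:1811.05115.

[11] P. Koiran, N. Portier, S. Tavenas, and S. Thomassé, "A τ-conjecture for Newton polygons," *Foundations of Computational Mathematics*, vol. 15, 2015.

[12] I. García-Marco, P. Koiran, and S. Tavenas, "Log-concavity and lower bounds for arithmetic circuits," arXiv:1503.07705, 2015.

[13] "A disproof of the τ-conjecture for Newton polygons," arXiv:2612.49731.

[14] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS lecture notes, 1965.
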